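# The Worst-Case Cost of Prescribed Transverse Directions in Coordinate Minimization for Constrained Polynomial Optimization

Claude

*Autonomous unpublished manuscript*

***Abstract*— In this paper, we determine what the coordinate minimization method of Calafiore, Novara and Possieri loses when its transverse directions are fixed in advance. Consider polynomial problems in $n\ge3$ variables whose feasible set lies in the unit ball, whose objective varies by at most one on that set, and whose target sublevel set contains a ball of radius $\delta$. Let $\omega$ be the threshold for accepting a coordinate step. Fresh random directions reach the target in $O(\delta^{1-n})$ expected transverse steps, for every $\omega$. We prove that, for small $\delta$ and $\omega$, every prescribed sequence needs at least a constant times $\delta^{1-n}/\omega$ transverse steps on some problem and initial point adapted to it. The problem is to find the distance from a point to nine disjoint ellipsoids. If the degrees and the number of constraints are bounded, and a line search that cannot improve does not move, then a periodic sequence matches this bound up to an additive term independent of $\omega$. The multiplicative constants depend only on $n$.**

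## I. Introduction

Polynomial optimization problems can be solved globally through a sequence of univariate minimizations. The method of [1] minimizes along coordinate lines as long as this gains at least a threshold $\omega$, and otherwise along a random transverse line. It converges in probability to the set of global minimizers; see [2], [3] for related schemes and iteration bounds. Random lines also yield rates for convex functions [4], and a random exploration step yields stationarity for nonsmooth ones [5].

These guarantees fix the problem first and draw the directions afterwards. It is natural to ask whether the order can be reversed, so that one seed, or one quasi-random sequence, serves all problems equally well. Prescribed dense sequences are common in derivative-free optimization, where they are used to obtain stationarity [6], [7]. Determinism is also known to have costs: cyclic coordinate descent can cycle [8] or be much slower than its randomized version [9], and deterministic nonsmooth optimization can need exponentially many oracle calls [10]. To our knowledge, no bound was known on the cost of prescribing the directions in [1].

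The main objective of this paper is to find this cost. For normalized problems of bounded complexity in dimension $n\ge3$, it is a factor of order $1/\omega$ as $\omega\to0$, in the worst case (Theorems 1 and 2). The lower bound holds for every sequence and every order of the coordinates. It uses a distance problem with one constraint, the form of the numerical example in [1].

The loss is caused by the coordinate phase. In our example, each burst of coordinate steps carries the iterate to a place from which the coming directions miss the solution. The schedule is stored in the digits of the initial point, a device borrowed from symbolic dynamics [11]. The upper bound shows that transverse steps alone cannot sustain such an evasion.

## II. Problem statement

### A. Notation

The symbols $\mathbb B$ and $\mathbb S$ stand for the closed Euclidean unit ball and the unit sphere of $\mathbb R^n$, and $e_1,\dots,e_n$ for the coordinate vectors. The positive constants $\kappa_n$ and $C_n$ depend only on $n$ and may change from line to line. A list of directions is a *net* if every point of $\mathbb S$ is within $\delta/4$ of one of them.

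### B. Problem statement

Consider the polynomial minimization problem (briefly, PMP)

$$
f^\star=\min_{x\in\Omega}f(x),\qquad \Omega=\{x\in\mathbb R^n: h_1(x)\le0,\dots,h_m(x)\le0\},\tag{1}
$$

together with a target level $\gamma$. For $\delta\in(0,1]$, the class $\mathcal P(D,\delta)$ consists of the instances such that:

- $m$ and the degrees of $f,h_1,\dots,h_m$ are at most $D$;
- $\Omega\subset\mathbb B$, and $f-f^\star\le1$ on $\Omega$;
- $\{x\in\Omega:f(x)\le\gamma\}$ contains a ball of radius $\delta$.

Let $\omega>0$ and let $\mathbf s=(s^1,s^2,\dots)$ be a sequence in $\mathbb S$. A *run* starts at $x^0\in\Omega$ and repeats the following rule.

1. If minimizing $f$ over the feasible part of some coordinate line through the current point gains at least $\omega$, move to a minimizer on such a line (*coordinate step*).
2. Otherwise, take the next unused $s^k$ and move to a feasible minimizer on the line with that direction through the current point (*transverse step*).

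This is Algorithm 1 of [1], with any order of the coordinates and without the stopping test. We adopt the convention that a transverse step does not move if the current point is already a minimizer. The convention is needed only in Section IV.

Let $T$ be the number of transverse steps made until an iterate satisfies $f\le\gamma$. From any feasible point, a uniform direction meets the target ball with probability at least $\kappa_n\delta^{n-1}$. Hence, if each direction is uniform and independent of the past, the argument of [1, Thm. 1] gives

$$
\mathbb E\,T\le C_n\delta^{1-n}\qquad\text{for all }\omega\text{ and }D.\tag{2}
$$

Our purpose is to compare (2) with $T^\star(\mathbf s)$, the supremum of $T$ over all instances in $\mathcal P(D,\delta)$, all initial points, and all runs that use $\mathbf s$.

## III. A lower bound for every prescribed sequence

In words, the example is as follows. The feasible set consists of the target ball and of two distant sites, each made of four thin ellipsoids. The iterate waits at a site, opposite a narrow slit, and its exact position determines which direction of the list will hit the slit. When that direction arrives, three coordinate steps magnify the position within the slit. The result selects the next site and the next waiting position.

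**Theorem 1.** *There is an absolute constant $\delta_0>0$ with the following property. Let $n\ge3$, $\delta\le\delta_0$ and $\omega\le1/256$. For every sequence $\mathbf s$ there are a PMP*

$$
\min\ \frac{\|x\|^2}{16\delta}\quad\text{with}\quad h(x)\le0,\tag{3}
$$

*whose feasible set is a union of nine disjoint solid ellipsoids, and a feasible point $x^0$, such that (3) with $\gamma=f^\star+1/2$ belongs to $\mathcal P(18,\delta)$ and every run from $x^0$ has*

$$
T\ge\kappa_n\,\delta^{1-n}/\omega .
$$

*Proof.* Let $\rho\le1/100$ be an absolute constant, small enough for the continuity statements below, and let $\delta_0=\rho/100$. Put

$$
N=\lfloor 1/(256\omega)\rfloor,\qquad \tau=\delta/(4N).
$$

*Step 1: the sites and the target.* Let $R_+$ be the identity and let $R_-$ change the sign of $x_1$. Define

$$
o=\tfrac16(2,2,1,0,\dots,0),\qquad c_0=-\tfrac12e_2,\qquad g=c_0-R_-o=\tfrac16(2,-5,-1,0,\dots,0).
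$$

Then $\|o\|=1/2$ and $\langle g,o\rangle<0$. For $\sigma=\pm1$, *site* $\sigma$ is the ball $R_\sigma o+3\delta\mathbb B$.

The target will be $c+\delta\mathbb B$, where $\|c\|=\frac12-12\delta$ and $\|c-c_0\|\le\rho/2$. Say that $s$ *threatens* site $\sigma$ if the line $R_\sigma o+\mathbb Rs$ passes within $4\delta$ of $c$. If $s$ does not threaten a site, every line with direction $s$ through that site misses the target. Since $R_-c_0=c_0$,

$$
s\text{ threatens site }-\sigma\ \Longrightarrow\ R_\sigma s\text{ is parallel to a vector of }g+\rho\mathbb B.\tag{4}
$$

Thus no direction threatens both sites, and no coordinate direction threatens either.

There are $M\ge\kappa_n\delta^{1-n}$ admissible centers at mutual distances greater than $24\delta$. A given $s\in\mathbb S$ threatens a given site for at most one of them. Indeed, two such centers satisfy $c-c'=\lambda s+e$ with $\|e\|\le8\delta$. The unit vector along $c+c'$ is orthogonal to $c-c'$ and close to $-e_2$, so by (4) its inner product with $s$ has modulus at least $1/2$. Hence $|\lambda|\le16\delta$ and $\|c-c'\|\le24\delta$.

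Let $K=\lfloor NM/2\rfloor$. By averaging, we can fix $c$ so that at most $N$ of $s^1,\dots,s^K$ threaten a site. Let $k_1<\dots<k_J$ be their indices, and let $\sigma_j$ be the site that $s^{k_j}$ does not threaten.

The rest of $\Omega$ will lie in the two sites. Then $\Omega\subset\mathbb B$ and $f^\star=(\frac12-13\delta)^2/(16\delta)$. Moreover, $f-f^\star\le1/8$ on the target and $1/2<f-f^\star\le1$ on the sites. It therefore suffices to make transverse step $k_j$ start from site $\sigma_j$, for each $j$. This gives $T>NM/2$, which is the claimed bound. If $J=0$, any eight disjoint ellipsoids in the sites will do, so assume $J\ge1$.

*Step 2: a planar picture.* Let $\mathcal U$ consist of the $e_i$ and the vectors $R_\pm s^k$, $k\le K$. A generic linear map $\pi:\mathbb R^n\to\mathbb R^2$ sends every nonparallel pair in $\mathcal U$ to a linearly independent pair. Choose such a map within $\rho$ of $x\mapsto(x_1-x_3,x_2-x_3)$. By composing with a planar map close to the identity, we can also arrange that

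$$
\pi e_1=(1,0),\qquad \pi e_2=(0,1),\qquad \pi e_3=-(a_1,a_2).
$$

The vector $a=(a_1,a_2,1,0,\dots,0)$ satisfies $\pi a=0$. Consider the triangle

$$
P_0=(0,0),\qquad P_1=(-\tau a_1,0),\qquad P_2=(-\tau a_1,-\tau a_2).
$$

Its *forward* sides $P_0\to P_1\to P_2\to P_0$ are the images of $-\tau a_1e_1$, $-\tau a_2e_2$ and $-\tau e_3$.

Choose $d=(1,\mu)$, with $|\mu-2|\le\rho$, parallel to no vector of $\pi\mathcal U$. Let $\zeta_+=(21,-18)$ and $\zeta_-=(6,-18)$. For each $\sigma$, define four segments, parametrized by $|u|\le2$:

$$
\begin{aligned}
W_\sigma(u)&=\varepsilon(u+3\sigma)d,\\
A_\sigma(u)&=\varepsilon(\zeta_\sigma+\eta u\,d),\\
B_\sigma(u)&=P_1+\varepsilon\big(u+3\sigma,\ -18+\eta(\sigma+u/4)\big),\\
E_\sigma(u)&=P_2+\varepsilon(u+3\sigma)d.
\end{aligned}
$$

Here $W_\sigma$ is the waiting segment and $A_\sigma$ is the slit. From any point of $W_\sigma$, the slit is seen under an angle $O(\eta)$, independent of $\varepsilon$. Fix $\eta\in(0,1/2]$ so small that $B_\pm$ are parallel to no vector of $\pi\mathcal U$ and the following holds:

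**(a)** If $v,v'\in\mathcal U$ are not parallel, the lines through a point of $W_\sigma$ with directions $\pi v$ and $\pi v'$ do not both meet $A_\sigma$.

Next fix $t_0\in[0,\delta/8]$ with the following property, which excludes finitely many values:

**(b)** For $0\le j\le N$ and $v\in\mathcal U$ not parallel to $e_1$, the line $\big(-2(o_1-(t_0+j\tau)a_1),0\big)+\mathbb R\,\pi v$ avoids $P_0,P_1,P_2$.

Finally, $\varepsilon>0$ is taken sufficiently small. Constants in $O(\varepsilon)$ may depend on all the earlier choices.

*Step 3: eight discs.* To each segment $Q_\sigma$, with $Q\in\{W,A,B,E\}$, associate the flat $(n-1)$-dimensional ellipsoid

$$
R_\sigma\Big\{x:\ \exists u,\ \ \pi(x-o)=Q_\sigma(u),\ \ \frac{u^2}4+\frac{(x_3-o_3)^2}{\delta^2}+\frac1\varepsilon\sum_{i\ge4}x_i^2\le1\Big\}.\tag{5}
$$

We call these sets *discs*. For small $\varepsilon$ they are disjoint. They lie in the interiors of their sites, because $\delta\|a\|+\|P_i\|<3\delta$. Until Step 6, the feasible set is the union of the discs and the target.

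For $x$ in site $\sigma$, write $\hat x=R_\sigma x$ and call $\pi(\hat x-o)$ the *shadow* of $x$. The line $x+\mathbb Rs$ can meet a disc of site $\sigma$ only if the line through the shadow with direction $\pi R_\sigma s$ meets the corresponding segment. A line parallel to $e_1$ is invariant under $R_-$, so the same horizontal planar line governs both sites. The other coordinate lines do not reach the opposite site.

*Step 4: the initial point.* By (4), $R_{\sigma_j}s^{k_j}$ is parallel to some $g_j\in g+\rho\mathbb B$. Consider the linear system

$$
(\bar u_j+3\sigma_j)d+\lambda_j\pi g_j=\zeta_{\sigma_j}.
$$

For $\rho=0$ it is nonsingular, with solution $\bar u_j=0$ and $\lambda_j\in\{18,36\}$. For small $\rho$, therefore, $|\bar u_j|\le1/2$ and $1\le\lambda_j\le40$. The system gives

$$
W_{\sigma_j}(u)+\varepsilon\lambda_j\pi g_j=A_{\sigma_j}\big((u-\bar u_j)/\eta\big).\tag{6}
$$

Define, backwards,

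$$
u_J=\bar u_J,\qquad u_j=\bar u_j+\frac\eta\mu\Big(\sigma_{j+1}+\frac{u_{j+1}}4\Big).\tag{7}
$$

Then $|u_j|\le1$ and $|u_j-\bar u_j|\le\eta$. Take

$$
x^0=R_{\sigma_1}\big(o-t_0a+(W_{\sigma_1}(u_1),0,\dots,0)\big).
$$

*Step 5: the run on the discs.* Put $k_0=0$. We show by induction on $j$ that transverse steps $k_{j-1}+1,\dots,k_j$ all start from one point $x$ of site $\sigma_j$, with shadow $W_{\sigma_j}(u_j)$ and

$$
\hat x=o-(t_0+(j-1)\tau)a+O(\varepsilon).\tag{8}
$$

Every point visited below has $|u|\le1$, $|x_3-o_3|\le\delta/2$ and $x_i=O(\varepsilon)$ for $i\ge4$. By (5), it lies in the relative interior of its disc.

First, a feasible move along a coordinate line is of one of three kinds, because the $\pi e_i$ are pairwise independent.

- The shadow stays near the same vertex. Then $f$ changes by $O(\varepsilon)$.
- The shadow traverses a side backwards. Then $f$ increases.
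- The shadow traverses a side forwards. Then a coordinate of $\hat x$ decreases by at least $0.9\tau$ and remains at least $\frac16-3\delta$. So $\|x\|^2$ decreases by more than $\tau/4$, and $f$ by more than $1/(256N)\ge\omega$.

Thus only forward moves are accepted as coordinate steps.

Now consider a line through the waiting point $x$ whose direction is some $e_i$, or some $s^k$ with $k_{j-1}<k\le k_j$. It misses the target.

If the direction is parallel to $e_1$, the line meets no other disc, since no other segment attains the height of $W_{\sigma_j}(u_j)$. Otherwise, the line misses the discs of the opposite site by (b) and (8), because

$$
\pi(R_{-\sigma_j}x-o)=(-2\hat x_1,0)+O(\varepsilon).
$$

In this second case, its planar image can reach a segment near $P_1$ or $P_2$ only if the direction is parallel to $e_3$, and that move is backward. By (6) and (a), the line meets the slit exactly when its direction is parallel to $s^{k_j}$. None of the other directions considered is parallel to $s^{k_j}$, since none of them is threatening.

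Hence $x$ is the unique minimizer on all these lines, except the one with direction $s^{k_j}$. That line contains exactly one other feasible point, $R_{\sigma_j}(\hat x+\varepsilon\lambda_jg_j)$. It has a lower value, since $\langle\hat x,g_j\rangle<0$. So the run waits at $x$ and moves to the slit at step $k_j$.

Let $j<J$. By (6) and (7), the new shadow has height

$$
\varepsilon\big(-18+\eta(\sigma_{j+1}+u_{j+1}/4)\big).
$$

The heights of $B_+$ and $B_-$ are disjoint, so the only forward move leads to $B_{\sigma_{j+1}}(u_{j+1})$, in site $\sigma_{j+1}$. From there, the only forward move leads to $E_{\sigma_{j+1}}(u_{j+1})$. The next one leads to $W_{\sigma_{j+1}}(u_{j+1})$. It is also unique, because by (a) the line through that point with direction $\pi e_3$ misses the slit. The four moves change $\hat x$ by $-\tau a+O(\varepsilon)$, which completes the induction.

*Step 6: thickening.* Replace each disc by the solid ellipsoid that has it as equatorial section and has normal semiaxis $\theta$. For small $\theta$, these eight ellipsoids are disjoint and lie in the sites. Write them and the target as $\{q_i\le0\}$ with $q_i$ quadratic, and put $h=q_1\cdots q_9$. By disjointness, $\{h\le0\}$ is their union.

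Step 5 involves finitely many lines, each transversal to the discs that it meets. Let $\theta\to0$, and let the base point of such a line tend to its position in Step 5. The feasible points of the line can accumulate only at its former feasible points, and crossings in the relative interior of a disc persist. Each step taken in Step 5 has a unique minimizer, which is such a crossing, and no coordinate gain equals $\omega$.

By induction on the steps, for small $\theta$ every run from $x^0$ makes the same sequence of steps up to transverse step $k_J$, through points arbitrarily close to those of Step 5. In particular, step $k_j$ starts from site $\sigma_j$. □

The feasible set of (3) is compact and is the closure of its interior. Hence [1, Thm. 1] and the bound (2) apply to this same problem.

## IV. A matching upper bound

We now show that an iterate can evade generic directions only by making coordinate steps, or by shrinking its sublevel set appreciably.

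A direction $s$ with $s_n\ne0$ has *slope* $\alpha=(s_1,\dots,s_{n-1})/s_n$. A block $s^1,\dots,s^\ell$ is *generic* if the $(n-1)\ell$ entries of its slopes are algebraically independent over $\mathbb Q$.

An *$\eta$-evasion* of the block consists of points $y^k,x^k\in\mathbb B$, $1\le k\le\ell$, and a set

$$
S=\{h_1\le0,\dots,h_m\le0,\ f<t\}\subset\mathbb B,
$$

with $m$ and all degrees at most $D$, such that:

- $S$ contains a ball of radius $\delta$;
- each line $L_k=y^k+\mathbb Rs^k$ contains $x^k$ and misses $S$;
- for each $k$, either $x^k=y^k$ or $x^k\in S+\eta\mathbb B$.

An index $k<\ell$ is a *break* if $y^{k+1}\ne x^k$.

**Lemma 1.** *For $n\ge2$ there is a positive integer $\nu=\nu(n,D)$ with the following property. If a generic block contains $2\nu$ disjoint groups of consecutive directions that are nets, then, for some $\eta>0$, every $\eta$-evasion of it has at least $\nu/(n+1)$ breaks.*

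*Proof.* If a set is defined by sign conditions on finitely many polynomials, its boundary lies in the zero set of the product of those that are not identically zero. Apply this to $S$ and to the set of lines

$$
X_S=\{(\alpha,\beta)\in\mathbb R^{2n-2}:\ \exists\lambda,\ (\beta+\lambda\alpha,\lambda)\in S\}.
$$

By the Tarski–Seidenberg theorem [12], the quantifier can be eliminated uniformly in the coefficients that define $S$. Hence there are nonzero polynomials $q_S$ and $p_S$, of degrees bounded in terms of $n$ and $D$, that vanish on $\partial S$ and $\partial X_S$ respectively. Normalize their coefficient vectors to have norm one. Let $\nu_0$ bound their total number of coefficients, and put $\nu=2\nu_0+n$.

Suppose that there are $\eta$-evasions with $\eta\to0$ and fewer than $\nu/(n+1)$ breaks. Pass to a subsequence on which the set of breaks, of size $r$, is constant, as is the set of *active* indices, those with $x^k\ne y^k$. We may also assume that the points, the centers of the balls and the polynomials converge. Denote the limits by $y^k,x^k,c,q,p$. Then $q,p\ne0$, and each limit line $L_k$ has distance at least $\delta$ from $c$. Put

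$$
\tilde p(x,\alpha)=p\big(\alpha,(x_1,\dots,x_{n-1})-x_n\alpha\big).
$$

This nonzero polynomial is the value of $p$ at the line through $x$ with slope $\alpha$.

Let $k$ be active. Before the limit, $x^k$ is outside $S$ and within $\eta$ of it, hence within $\eta$ of $\partial S$. If $k<\ell$ is not a break, $L_{k+1}$ passes through $x^k$ and misses $S$, while a translate of it by at most $\eta$ meets $S$. So $L_{k+1}$ is within $O(\eta)$ of $\partial X_S$. In the limit,

$$
q(x^k)=0,\qquad\text{and}\qquad \tilde p(x^k,\alpha^{k+1})=0\ \text{ if $k<\ell$ is not a break.}\tag{9}
$$

We next count transcendence degrees. Let $F_0$ be the field generated by the coefficients of $p$ and $q$. Its transcendence degree over $\mathbb Q$ is at most $\nu_0$. Let

$$
F_k=F_0(y^1,\alpha^1,x^1,\dots,y^{k-1},\alpha^{k-1},x^{k-1},y^k).
$$

Call $k$ *special* if the entries of $\alpha^k$ are algebraically dependent over $F_k$, and *flat* if $q$ vanishes on $L_k$. For flat $k$, the leading form of $q$ vanishes at $(\alpha^k,1)$, which is a nontrivial relation over $F_0$. By genericity, at most $\nu_0$ indices are flat.

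Adjoin the elements in the order displayed.

- The point $y^1$, and each point $y^{k+1}$ that follows a break, adds at most $n$ to the transcendence degree. The other $y^k$ add nothing.
- The slope $\alpha^k$ adds at most $n-1$, and at most $n-2$ if $k$ is special.
- The point $x^k$ adds at most one if $k$ is flat. Otherwise it adds nothing, since it equals $y^k$ or is a root of $q$ on $L_k$.

The final transcendence degree is at least $(n-1)\ell$. Hence at most $\nu+nr$ indices are special. Since $\nu+(n+1)r<2\nu$, one of the nets contains no special index and no break.

We claim that $x^k=y^k$ for each index $k$ of this net other than the last. Suppose instead that $z=x^k\ne y^k$. Then $k$ is active. As $k+1$ is not special, (9) forces $\tilde p(z,\cdot)\equiv0$. Thus the coefficients of $\tilde p$, viewed as a polynomial in $\alpha$, belong to the prime ideal $I\subset F_0[x]$ of polynomials vanishing at $z$. In particular, $I\ne0$.

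The slope $\alpha^k$ is a rational function of $y^k$ and $z$, and $k$ is not special. So $z$ has transcendence degree at least $n-1$ over $F_0$. Therefore $I$ has height one and is generated by a nonconstant polynomial $\varphi$.

For a dense set of slopes $\alpha$, the polynomial $\tilde p(\cdot,\alpha)$ is nonzero. It is constant in the direction $(\alpha,1)$, and hence so is its factor $\varphi$. These directions span $\mathbb R^n$, so $\varphi$ is constant. This contradiction proves the claim.

Consequently, all the limit lines of this net pass through one point of $\mathbb B$. One of them then passes within $\delta/2$ of $c$, which is impossible. □

**Theorem 2.** *For all $n\ge2$, $D$ and $\delta\in(0,1]$, there are a periodic sequence $\mathbf s$ and a number $C(n,D,\delta)$ such that, for every $\omega>0$,*

$$
T^\star(\mathbf s)\le C_n\,\delta^{1-n}/\omega+C(n,D,\delta).
$$

*Proof.* Take a $\delta/8$-dense subset of $\mathbb S$ with $b\le C_n\delta^{1-n}$ elements. Concatenate $2\nu$ copies of it, and perturb them into a generic block of $2\nu$ nets, of length $\ell=2\nu b$. Let $\mathbf s$ repeat this block, and take $\eta$ from Lemma 1.

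Consider a run with $T>J\ell$. Let $y^k$ and $x^k$ be the points before and after transverse step $k$. The sets

$$
S_j=\{x\in\Omega:f(x)<f(x^{j\ell})\},\qquad 0\le j\le J,
$$

decrease with $j$ and contain the target ball. Call the $j$-th block *slow* if $S_{j-1}\subset S_j+\eta\mathbb B$. For each other block, pick a point of $S_{j-1}\setminus(S_j+\eta\mathbb B)$. These points lie in $\mathbb B$ and are more than $\eta$ apart. So at most $(1+2/\eta)^n$ blocks are not slow.

The transverse lines of block $j$ miss $S_j$, because the minimizations are exact. If one of its transverse steps moves, it strictly decreases $f$ and so ends in $S_{j-1}$. Thus a slow block is an $\eta$-evasion with $S=S_j$. By Lemma 1, it contains at least $\nu/(n+1)$ coordinate steps.

A run has at most $1/\omega$ coordinate steps. Therefore

$$
J\le\frac{n+1}{\nu\omega}+(1+2/\eta)^n,\tag{10}
$$

and $T\le2(n+1)b/\omega+\ell\big(1+(1+2/\eta)^n\big)$. □

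For $n\ge3$, $D\ge18$ and $\delta\le\delta_0$, the two theorems give

$$
\kappa_n\,\frac{\delta^{1-n}}{\omega}\ \le\ \inf_{\mathbf s}T^\star(\mathbf s)\ \le\ C_n\,\frac{\delta^{1-n}}{\omega}\qquad\text{for all }\omega\le\omega_0(n,D,\delta).
$$

The following corollary shows that a typical seed is optimal up to a logarithm.

**Corollary 1.** *Fix $n\ge2$, $D$ and $\delta\in(0,1]$. For almost every sequence $\mathbf s$ of independent uniform directions, there is $C(\mathbf s,n,D,\delta)$ such that, for every $\omega>0$,*

$$
T^\star(\mathbf s)\le C_n\,\delta^{1-n}\log(2/\delta)/\omega+C(\mathbf s,n,D,\delta).
$$

*Proof.* By a union bound over caps of radius $\delta/8$, a group of $b=\lceil C_n\delta^{1-n}\log(2/\delta)\rceil$ uniform directions is a net with probability at least $7/8$. A block of $4\nu$ such groups is almost surely generic. By Markov's inequality, it contains $2\nu$ nets with probability at least $3/4$.

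Call a block *good* if all its $\eta$-evasions have at least $\nu/(n+1)$ breaks. This event is semialgebraic, hence measurable, and it grows as $\eta$ decreases. By Lemma 1, it has probability at least $1/2$ for some fixed $\eta$.

By the strong law of large numbers, almost surely there is $C$ such that, for all $J$, at least $J/3-C$ of the first $J$ blocks are good. If $T>4\nu bJ$, the proof of Theorem 2 bounds the number of these good blocks by the right-hand side of (10). The claim follows. □

## V. Implementation notes

With fresh random directions, lowering $\omega$ leaves the bound (2) unchanged. With prescribed directions and $n\ge3$, it makes the worst case grow without bound, even at fixed degree and fixed small $\delta$. A stopping test cannot help: in Theorem 1, stopping during the first $K$ transverse steps returns a point with error larger than $1/2$.

The example depends on the sequence, its ellipsoids are extremely thin, and its initial point is specified to high precision. It limits the guarantees that can be proved in exact arithmetic, and does not describe typical behavior.

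The lower bound does not apply to directions computed from the current point. For instance, aiming successive transverse lines at the points of a $\delta$-dense subset of $\mathbb B$ reaches the target within $(1+2/\delta)^n$ steps, for every $\omega$. An implementation that must be deterministic can thus avoid the factor $1/\omega$ by prescribing points instead of directions.

## VI. Conclusions

In this paper, it has been shown that the expected bound $O(\delta^{1-n})$ for the method of [1] cannot be turned into a worst-case bound for any single sequence of directions when $n\ge3$. On $\mathcal P(D,\delta)$, with $D\ge18$ and $\delta\le\delta_0$, the best prescribed sequence needs a number of transverse steps of order exactly $\delta^{1-n}/\omega$ as $\omega\to0$.

Two questions remain open. The additive term in Theorem 2 comes from a compactness argument, and we have no explicit estimate for it. The lower bound uses three coordinates, and we do not know whether it holds in the plane.
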